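\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\FX}{\mathcal{F}_X}
\DeclareMathOperator{\ord}{ord}

\title{Deterministic Sampling of Sparse Trigonometric Polynomials:\\
A Proof by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu showed that orthogonal matching pursuit and basis pursuit recover every
sparse multivariate trigonometric polynomial from its values on a moment
curve modulo a sufficiently large prime. The difficulty of this theorem lies in
Weil's bound for exponential sums, which the original proof quotes. We give a
self-contained proof with the same number of samples. Weil's bound, with its
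exact constant, comes from comparing the number of unknowns with the number of
equations in one linear system over the prime field. The argument needs no
extensions of finite fields, no $L$-functions and no algebraic geometry.
\end{abstract}

\section{Introduction}

This paper concerns the recovery of a trigonometric polynomial with few terms
from its values at a fixed set of points. Put $\Gamma:=[-q,q]^d\cap\Z^d$ and
$D:=|\Gamma|$, and consider
$$
f(x)=\sum_{k\in\Gamma}c_k e^{2\pi\mathrm{i}k\cdot x},\qquad x\in[0,1]^d,\quad c_k\in\C .
$$
We call $f$ \emph{$M$-sparse} if $T:=\{k:c_k\neq0\}$ has at most $M$ elements.
The values of $f$ on $X=\{x_1,\ldots,x_N\}$ form the vector $\mathbf y=\FX c$,
where $(\FX)_{j,k}:=e^{2\pi\mathrm{i}k\cdot x_j}$.

There are two standard decoders. \emph{Basis Pursuit} (BP) minimizes $\|c'\|_1$
subject to $\FX c'=\mathbf y$. \emph{Orthogonal Matching Pursuit} (OMP) starts
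from $\Lambda=\emptyset$ and $c'=0$, and repeats two steps until
$\FX c'=\mathbf y$:
\begin{enumerate}
\item[(1)] add to $\Lambda$ an index $k$ that maximizes $|(\FX^*(\mathbf y-\FX c'))_k|$;
\item[(2)] let $c'$ minimize $\|\mathbf y-\FX c'\|_2$ among vectors supported on $\Lambda$.
\end{enumerate}

For random points, Rauhut \cite{rauhut} proved that $O(M\log(D/\epsilon))$
samples allow BP to recover a given $M$-sparse $f$ with probability at least
$1-\epsilon$. Kunis and Rauhut \cite{kr} proved that $O(M^2\log(D/\epsilon))$
samples allow OMP to recover all such $f$ with that probability. Xu then found
explicit points.

\begin{thm}[{\cite[Theorem 2.4]{xu}}]\label{th:main}
Let $N$ be a prime with $N\geq\max\{2q+1,\,(d-1)^2(2M-1)^2+1\}$, and let $X$
consist of the points
$$
x_j=(j,j^2,\ldots,j^d)/N \bmod 1,\qquad j=1,\ldots,N .
$$
Then both OMP and BP recover each $M$-sparse $f$ exactly from its values on $X$.
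\end{thm}

The proof in \cite{xu} combines two quoted results. One is a coherence
criterion, whose proof takes a few lines. The other is Weil's bound
\cite{weil}, a case of the Riemann hypothesis for curves over finite fields. Even
the standard elementary proofs of that bound estimate sums over infinitely many
fields $\F_{p^n}$, and then return to $\F_p$ through the zeros of an
$L$-function. Our aim is to prove Theorem \ref{th:main} without this detour,
quoting neither result.

The paper is arranged as follows. Section 2 proves Weil's bound, using only
polynomials, formal power series and linear algebra. Section 3 deduces Theorem
\ref{th:main} by the usual coherence argument and compares the proof with
earlier ones.

\section{Exponential sums}

The notation of this section is independent of that in Section 1.

\begin{thm}[Weil]\label{th:weil}
Let $p$ be a prime and let $g\in\F_p[x]$ have degree $r$, where $1\leq r<p$. Then
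$$
\Bigl|\sum_{\xi\in\F_p}e^{2\pi\mathrm{i}g(\xi)/p}\Bigr|\leq(r-1)\sqrt p .
$$
\end{thm}

Throughout, $\delta:=r-1$, and the indices $a,b,\xi$ run over $\F_p$.

The idea is as follows. The surface $z^p-z=g(y)-g(x)$ contains the $p$ curves
$(y,z)=(x,a)$ and the $p$ curves $(y,z)=(x^p,b+g(x))$. Curve $a$ of the first
family meets curve $b$ of the second at $x=\xi$ when $a=b+g(\xi)$. We ask a
polynomial to vanish along these curves to such high orders that it must be
zero. There are then at least as many equations as unknowns. Each meeting point
makes some equations redundant, so we obtain an upper bound for a weighted count
of the solutions of $a=b+g(\xi)$.

\subsection{Two families of expansions}

Define
$$
w(x,t):=-\sum_{i\geq0}\bigl(g(x+t)-g(x)\bigr)^{p^i}\ \in\ t\,\F_p[x][[t]] .
$$
By telescoping, $w^p-w=g(x+t)-g(x)$. For $F\in\F_p[x,y,z]$ put
\begin{align*}
P_aF&:=F\bigl(x,\ x+t,\ a+w(x,t)\bigr),\\
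Q_bF&:=F\bigl(x,\ x^p+t,\ b+g(x)+w(x^p,t)\bigr).
\end{align*}
These are ring homomorphisms into $\F_p[x][[t]]$. Since $g(x)^p=g(x^p)$, both of
the substituted triples $(x,y,z)$ satisfy
\begin{equation}\label{eq:surface}
z^p-z=g(y)-g(x).
\end{equation}
We write $[t^k]U$ for the coefficient of $t^k$ in a series $U$, and $\ord U$ for
its order in $t$, with $\ord 0=\infty$. The first lemma limits the total order
of vanishing.

\begin{lem}\label{le:zeros}
If $F\neq0$ and $\deg_zF<p$, then
$$
\sum_a\ord P_aF+\sum_b\ord Q_bF<p\,(\deg_yF+r).
$$
\end{lem}

\begin{proof}
Expand $\prod_aF(x,y,z+a)$ in powers of $z^p-z$, with coefficients of degree less
than $p$ in $z$. The expansion is unique, so each coefficient is invariant under
$z\mapsto z+1$. It therefore takes the same value at $p$ points, and does not
involve $z$. Thus
$$
\prod_aF(x,y,z+a)=G(x,y,z^p-z)
$$
for some $G\in\F_p[x,y,s]$. Put $H(x,y):=G(x,y,g(y)-g(x))$.

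Give $x,y,z,s$ the weights $0,p,r,pr$. The numbers $pi+rj$ with $0\leq j<p$ are
distinct, so the heaviest part of $F$ is a single term $\gamma(x)y^iz^j$. The
heaviest part of the product is $\gamma^py^{pi}z^{pj}$. It arises from the
heaviest part of $G$ by setting $s=z^p$, so the latter is $\gamma^py^{pi}s^j$.
Setting $s=g(y)-g(x)$ turns a term of $G$ of weight $pn$ into a polynomial of
degree $n$ in $y$. Hence $H\neq0$ and $\deg_yH=pi+rj<p(\deg_yF+r)$.

By \eqref{eq:surface}, $H(x,x+t)=\prod_aP_aF$ and $H(x,x^p+t)=\prod_bQ_bF$. So
the two sums in the lemma are the multiplicities of $y=x$ and $y=x^p$ as roots of
$H\in\F_p(x)[y]$. They add up to at most $\deg_yH$.
\end{proof}

The second lemma gives the saving at a meeting point.

\begin{lem}\label{le:meet}
Let $a=b+g(\xi)$. If $\ord P_aF\geq m$ and $\ord Q_bF\geq k$, then $(x-\xi)^m$
divides $[t^k]Q_bF$.
\end{lem}

\begin{proof}
Work in the domain $\F_p[[x-\xi,t]]$. There $\tau:=t+x^p-x$ has no constant term,
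so it may be substituted for $t$, and $x+\tau=x^p+t$. By \eqref{eq:surface}, the
series
$$
a+w(x,\tau)\qquad\text{and}\qquad b+g(x)+w(x^p,t)
$$
both solve $z^p-z=g(x^p+t)-g(x)$, so their difference lies in $\F_p$. Their
constant terms $a$ and $b+g(\xi)$ agree, so they are equal. Hence
$Q_bF=(P_aF)(x,\tau)=\tau^mU$ for some series $U$. As $\tau$ has order $0$ in
$t$, we have $\ord U\geq k$ and $[t^k]Q_bF=(x^p-x)^m\,[t^k]U$.
\end{proof}

\subsection{The dimension count}

For real vectors $u=(u_a)$ and $v=(v_b)$ define the quadratic form
$$
E(u,v):=\frac{\delta}{2}\sum_au_a^2+\frac{p\delta}{2}\sum_bv_b^2
-\sum_{b,\xi}u_{b+g(\xi)}\,v_b .
$$

\begin{lem}\label{le:count}
If $\sum_au_a=\sum_bv_b=0$, then $E(u,v)\geq0$.
\end{lem}

\begin{proof}
After scaling we may assume $|u_a|,|v_b|\leq1$. Put
$$
\alpha:=p(1+\delta),\qquad \beta:=p+\delta,\qquad W:=(y-x)^\alpha(y-x^p)^\beta .
$$
The exponents are chosen so that
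$$
p\beta-\delta\alpha=p\alpha-p\delta\beta=:\kappa ;
$$
both sides equal $p^2-p\delta^2$. Regarding $\alpha$ and $\beta$ as constant
vectors, we have
\begin{equation}\label{eq:E}
E(\alpha,\beta)=-\tfrac12\,p(\alpha+\beta)\kappa,\qquad
E(\alpha+u,\beta+v)=E(\alpha,\beta)+E(u,v),
\end{equation}
where the second identity holds because $u$ and $v$ have sum zero. For an integer
$L\geq1$ put
$$
m_a:=\lceil(\alpha+u_a)L\rceil+r,\qquad
n_b:=\lceil(\beta+v_b)L\rceil,\qquad
s_b:=\sum_\xi m_{b+g(\xi)},
$$
and $A:=|\kappa|L+\max_bs_b$. All these numbers are $O(L)$. Here and below, the
implied constants depend only on $p$ and $r$.

\medskip\noindent\emph{The unknowns.} Let $V$ be the $\F_p$-span of the polynomials
$$
x^ey^hz^jW^i\qquad(0\leq h<\alpha+\beta,\ \ 0\leq j<p,\ \ 0\leq i<L,\ \ 0\leq e<A-\kappa i).
$$
They are linearly independent, because the $y^hW^i$ are monic in $y$ of distinct
degrees. By \eqref{eq:E},
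\begin{equation}\label{eq:unknowns}
\dim V=p(\alpha+\beta)\sum_{i<L}(A-\kappa i)
=p(\alpha+\beta)AL+L^2E(\alpha,\beta)+O(L).
\end{equation}

\noindent\emph{The equations.} Impose on $F\in V$ the linear conditions
$$
\ord P_aF\geq m_a\ \text{ for all }a,\qquad \ord Q_bF\geq n_b\ \text{ for all }b .
$$
We have $\deg_yF<(\alpha+\beta)L$ and
$\sum_am_a+\sum_bn_b\geq p((\alpha+\beta)L+r)$. By Lemma \ref{le:zeros}, the only
solution is $F=0$.

To count the equations we need the degrees of the coefficients. Say that a series
has \emph{$\rho$-degree} at most $c$ if $e-\rho k\leq c$ for each of its monomials
$x^et^k$. Such bounds add when series are multiplied. Each monomial of
$g(x+t)-g(x)$ has $e\leq\delta$ and $k\geq1$. So $w(x,t)$ has $\delta$-degree at
most $0$, and $w(x^p,t)$ has $p\delta$-degree at most $0$. Also
$P_aW=t^\alpha(t+x-x^p)^\beta$ and $Q_bW=(t+x^p-x)^\alpha t^\beta$. This gives the
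following bounds for the $\rho$-degrees of the images of $x,y,z,W$:
$$
\begin{array}{l|cccc}
 & x & y & z & W\\ \hline
P_a,\ \ \rho=\delta & 1 & 1 & 0 & p\beta-\delta\alpha=\kappa\\
Q_b,\ \ \rho=p\delta & 1 & p & r & p\alpha-p\delta\beta=\kappa
\end{array}
$$
Hence, with $K:=p(\alpha+\beta+r)$, every $F\in V$ satisfies
$$
\deg_x[t^k]P_aF<A+K+\delta k,\qquad \deg_x[t^k]Q_bF<A+K+p\delta k .
$$

First impose $[t^k]P_aF=0$ for all $a$ and all $k<m_a$. Each of these conditions
lowers the dimension by at most $A+K+\delta k$. Then, for each $b$, impose
$[t^k]Q_bF=0$ for $k=0,1,\ldots,n_b-1$ in turn. When its turn comes, $[t^k]Q_bF$
is already divisible by $\prod_\xi(x-\xi)^{m_{b+g(\xi)}}$, by Lemma
\ref{le:meet}. This product has degree $s_b\leq A$, so the dimension drops by at
most $A+K+p\delta k-s_b$. At the end the dimension is zero. Therefore
\begin{align*}
\dim V&\leq\sum_a\sum_{k<m_a}(A+K+\delta k)+\sum_b\sum_{k<n_b}(A+K+p\delta k-s_b)\\
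&=A\Bigl(\sum_am_a+\sum_bn_b\Bigr)+E(m,n)+O(L)\\
&=p(\alpha+\beta)AL+L^2E(\alpha+u,\beta+v)+O(L).
\end{align*}
Subtracting \eqref{eq:unknowns} and using \eqref{eq:E}, we get
$0\leq L^2E(u,v)+O(L)$. Now let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:weil}]
Let $S$ be the exponential sum, and choose $\lambda\in\C$ with $|\lambda|=1$ and
$\lambda S=|S|$. The vectors $u_a=\lambda\sqrt p\,e^{2\pi\mathrm{i}a/p}$ and
$v_b=e^{2\pi\mathrm{i}b/p}$ have sum zero. Apply Lemma \ref{le:count} to their real
parts and to their imaginary parts, and add:
\[
0\leq\frac\delta2\sum_a|u_a|^2+\frac{p\delta}2\sum_b|v_b|^2
-\operatorname{Re}\sum_{b,\xi}u_{b+g(\xi)}\overline{v_b}
=\delta p^2-p^{3/2}|S| .\qedhere
\]
\end{proof}

\section{Deterministic sampling}

\subsection{Sampling matrices and exact recovery}

We return to the notation of Section 1. The remaining steps are known, and we
include their proofs for completeness. The matrix $B:=\FX^*\FX/N$ has ones on its
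diagonal. Let $\mu$ be the largest modulus of an off-diagonal entry, with $\mu=0$
if $D=1$. The first step follows \cite{xu}.

\begin{lem}\label{le:coherence}
Under the hypotheses of Theorem \ref{th:main}, $\mu\leq(d-1)/\sqrt N$.
\end{lem}

\begin{proof}
We may assume $q\geq1$. Then $N\geq\max\{3,(d-1)^2+1\}>d$. For distinct
$k,l\in\Gamma$,
$$
B_{k,l}=\frac1N\sum_{j=1}^Ne^{2\pi\mathrm{i}g(j)/N},\qquad
g(x)=\sum_{\nu=1}^d(l_\nu-k_\nu)x^\nu .
$$
Since $|l_\nu-k_\nu|\leq2q<N$, the reduction of $g$ modulo $N$ has degree between
$1$ and $d$. Apply Theorem \ref{th:weil} with $p=N$.
\end{proof}

The next criterion and its proof are due to Tropp \cite{tropp} for OMP, and to
Donoho and Elad \cite{de} and Gribonval and Nielsen \cite{gn} for BP.

\begin{thm}\label{th:recovery}
If $(2M-1)\mu<1$, then OMP and BP recover every $M$-sparse $c$ from $\FX c$.
\end{thm}

\begin{proof}
For every $h\in\C^\Gamma$ and $k\in\Gamma$,
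\begin{equation}\label{eq:gram}
|(Bh)_k-h_k|\leq\mu\sum_{l\neq k}|h_l| .
\end{equation}

Suppose that OMP has reached a state with $\Lambda\subset T$ and $h:=c-c'\neq0$.
Then $h$ is supported on $T$, and $\FX^*(\mathbf y-\FX c')=NBh$. By
\eqref{eq:gram}, for every $l\notin T$,
$$
\max_{k\in T}|(Bh)_k|\geq(1-(M-1)\mu)\|h\|_\infty>M\mu\|h\|_\infty\geq|(Bh)_l| .
$$
So the residual is nonzero and the next index lies in $T$. This index is new,
because the least squares step makes $Bh$ vanish on $\Lambda$. Hence $c'=c$ after
at most $|T|$ rounds.

For BP, let $h\neq0$ and $\FX h=0$. Then \eqref{eq:gram} gives
$(1+\mu)|h_k|\leq\mu\|h\|_1$, so
$\sum_{k\in T}|h_k|\leq\frac{M\mu}{1+\mu}\|h\|_1<\frac12\|h\|_1$. Therefore
\[
\|c+h\|_1\geq\|c\|_1+\|h\|_1-2\sum_{k\in T}|h_k|>\|c\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Since $N>(d-1)^2(2M-1)^2$, Lemma \ref{le:coherence} gives $(2M-1)\mu<1$, and
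Theorem \ref{th:recovery} applies.
\end{proof}

\subsection{Related work}

Later work on these sampling points and their variants \cite{xz,zx} continues to
rely on Weil's bound. The relevant comparison is thus with earlier proofs of
Theorem \ref{th:weil}.

The simplest of these known to us use the method of Stepanov \cite{stepanov}, as
developed by Schmidt \cite{schmidt} and Bombieri \cite{bombieri}; see
\cite[Chapter 18]{wz} for a recent textbook proof of the bound. They have three
stages.
\begin{enumerate}
\item[(i)] An auxiliary function bounds the number of $x\in\F_{p^n}$ for which
$g(x)$ has a given trace. This shows that the sums $S_n$ over suitable large
fields $\F_{p^n}$ are $O(p^{n/2})$, with a constant that depends on $p$ and $r$.
\item[(ii)] An $L$-function is shown to be a polynomial of degree less than $r$.
Its Euler product expresses $-S_n$ as a power sum of its inverse roots.
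\item[(iii)] A lemma on power sums bounds each inverse root by $\sqrt p$, which
gives the result for $n=1$.
\end{enumerate}
Section 2 is a single argument of the kind used in (i). From that method we borrow
the use of high multiplicities and the coprime weights in Lemma \ref{le:zeros}.
The difference is that we prescribe unequal multiplicities along both families of
curves at once. This isolates one additive character and yields the constant
$r-1$ over $\F_p$ itself, so the extension fields and stages (ii) and (iii)
disappear.

The other source of our argument is Weil's geometric proof. Lemma \ref{le:count} is
a special case of the Castelnuovo--Severi inequality on $C\times C$, where $C$ is
the curve $z^p-z=g(x)$, for divisors supported on translates of the diagonal and
of the graph of Frobenius. Roquette \cite{roquette} proved that inequality through
the arithmetic of function fields. Mattuck and Tate \cite{mt} and Grothendieck
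\cite{groth} derived it from the Riemann--Roch theorem for surfaces; see
\cite{milne}. The quadratic form, and the idea of finding its sign from the
dimensions attached to large multiples of a divisor, belong to that work. Our
contribution is the explicit count in Section 2, which replaces the projective
surface, intersection theory and Riemann--Roch by Lemmas \ref{le:zeros} and
\ref{le:meet} and the basis $x^ey^hz^jW^i$. We have not found this count in the
literature.

Finally, two other approaches appeared in 2026. Kopparty \cite{kopparty} obtains
bounds of Weil type by a polynomial method. His additive case concerns fields of
small characteristic, with constants depending on the characteristic, whereas
Theorem \ref{th:main} calls for prime fields. Zhang \cite{zhang} presents a short
proof, suggested by Alp\"oge, of Deligne's much more general theorem on weights.
Its analytic part is elementary, but it uses $\ell$-adic cohomology and a weak
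Lefschetz theorem.

\begin{thebibliography}{99}

\bibitem{bombieri} E. Bombieri, Counting points on curves over finite fields
(d'apr\`es S. A. Stepanov), S\'eminaire Bourbaki, Exp. 430, Lecture Notes in Math.
383, Springer, 1974, 234--241.

\bibitem{de} D. L. Donoho and M. Elad, Optimally sparse representation in general
(nonorthogonal) dictionaries via $\ell^1$ minimization, \emph{Proc. Natl. Acad.
Sci. USA} 100 (2003), 2197--2202.

\bibitem{gn} R. Gribonval and M. Nielsen, Sparse representations in unions of
bases, \emph{IEEE Trans. Inform. Theory} 49 (2003), 3320--3325.

\bibitem{groth} A. Grothendieck, Sur une note de Mattuck--Tate, \emph{J. Reine
Angew. Math.} 200 (1958), 208--215.

\bibitem{kopparty} S. Kopparty, Recovering polynomials over finite fields from
noisy character values, arXiv:2601.07137.

\bibitem{kr} S. Kunis and H. Rauhut, Random sampling of sparse trigonometric
polynomials II: orthogonal matching pursuit versus basis pursuit, \emph{Found.
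Comput. Math.} 8 (2008), 737--763.

\bibitem{mt} A. Mattuck and J. Tate, On the inequality of Castelnuovo--Severi,
\emph{Abh. Math. Sem. Univ. Hamburg} 22 (1958), 295--299.

\bibitem{milne} J. Milne, The Riemann hypothesis over finite fields: from Weil to
the present day, arXiv:1509.00797.

\bibitem{rauhut} H. Rauhut, Random sampling of sparse trigonometric polynomials,
\emph{Appl. Comput. Harmon. Anal.} 22 (2007), 16--42.

\bibitem{roquette} P. Roquette, Arithmetischer Beweis der Riemannschen Vermutung
in Kongruenzfunktionenk\"orpern beliebigen Geschlechts, \emph{J. Reine Angew.
Math.} 191 (1953), 199--252.

\bibitem{schmidt} W. M. Schmidt, \emph{Equations over Finite Fields: An Elementary
Approach}, Lecture Notes in Math. 536, Springer, 1976.

\bibitem{stepanov} S. A. Stepanov, On the number of points of a hyperelliptic curve
over a finite prime field, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 33 (1969),
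1171--1181.

\bibitem{tropp} J. A. Tropp, Greed is good: algorithmic results for sparse
approximation, \emph{IEEE Trans. Inform. Theory} 50 (2004), 2231--2242.

\bibitem{weil} A. Weil, On some exponential sums, \emph{Proc. Natl. Acad. Sci.
USA} 34 (1948), 204--207.

\bibitem{wz} H. Wu and L. Zhu, \emph{Finite Fields: Root Sets, Frobenius, and
Algebraic Structure}, arXiv:2610.36727.

\bibitem{xu} Z. Xu, Deterministic sampling of sparse trigonometric polynomials,
arXiv:1006.2221.

\bibitem{xz} Z. Xu and T. Zhou, On sparse interpolation and the design of
deterministic interpolation points, arXiv:1308.6038.

\bibitem{zhang} D. Zhang, Notes on an elementary proof of Weil II from Hexagon,
arXiv:2611.30749.

\bibitem{zx} H. Zhou and Z. Xu, On generalizations of $p$-sets and their
applications, arXiv:1706.08023.

\end{thebibliography}
\end{document}
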